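# Moderate deviations for regular concave likelihoods: efficiency holds in dimension three and can fail in four

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a family of positive densities whose log-likelihood is concave in a $d$-dimensional parameter. Assume that it is regular, that is, differentiable in quadratic mean with nonsingular, locally bounded Fisher information. No further moment of the score is required. If $d\le 3$, the maximum likelihood estimator satisfies the Gaussian moderate deviation principle at every interior parameter value and at every scale between $n^{-1/2}$ and $1$. If $d\ge4$, this holds at almost every parameter value, but can fail at some. The exponent is always at least $4(d-2)/(d-1)^2$ times the Gaussian one, and there are regular families in which it is exactly that at all vanishing scales much larger than $(n^{-1}\log n)^{1/2}$. When differentiability in quadratic mean is assumed at the true parameter only, the sharp constant is $4d/(d+1)^2$. Location families generated by a positive log-concave density with finite Fisher information have Gaussian moderate deviations in every dimension.

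**Key Words:** M-estimators, moderate deviations, maximum likelihood, convexity, Bahadur efficiency.

**AMS subject classification:** 60F10, 62F12.

## 1 Introduction

We study how much of the moderate deviation theory of maximum likelihood follows from concavity alone. Let $X,X_1,X_2,\dots$ be i.i.d. with values in a measurable space $S$. Let $\Theta\subset\mathbb R^d$ be convex, and let $\theta_0$ be an interior point. Let $g:S\times\Theta\to\mathbb R$ be measurable in $x$ and convex in $\theta$. An M-estimator $\hat\theta_n$ is any $\Theta$-valued statistic such that

$$\sum_{i=1}^n g(X_i,\hat\theta_n)=\min_{\theta\in\Theta}\sum_{i=1}^n g(X_i,\theta)\tag{1.1}$$

whenever the minimum is attained. For $g=-\log p(x|\theta)$ it is a maximum likelihood estimator (mle).

Call a positive sequence $\{a_n\}$ *moderate* if $a_n\to\infty$ and $h_n:=a_nn^{-1/2}\to0$, and put $T_n=h_n^{-1}(\hat\theta_n-\theta_0)$. We are interested in the bounds

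$$\liminf_{n\to\infty}a_n^{-2}\log\Pr\{T_n\in A\}\ge-\inf_{A}I\qquad(A\text{ open}),\tag{1.2}$$

$$\limsup_{n\to\infty}a_n^{-2}\log\Pr\{T_n\in A\}\le-\inf_{A}I\qquad(A\text{ closed}).\tag{1.3}$$

When both hold, $T_n$ satisfies the large deviation principle (LDP) with speed $a_n^2$ and rate $I$. For an mle, the normal approximation suggests the Gaussian rate $I(t)=t'J(\theta_0)t/2$, where $J$ is the Fisher information.

Arcones (2002) obtains this LDP by showing that $T_n$ is exponentially equivalent to an average of the influence function $\phi$. His theorem for convex kernels and his theorems for mle's require at least

$$a_n^{-2}\log\big(n\Pr\{|\phi(X)|\ge n^{1/2}a_n\}\big)\to-\infty.\tag{1.4}$$

For sample means this condition cannot be removed (see also Ledoux, 1992). It fails as soon as $\phi$ has a polynomial tail and $a_n^2\ge\log n$.

Related work includes Kallenberg (1983), Gao (2001), Inglot and Kallenberg (2003) and Gao and Zhao (2011). The most general result for mle's that we know of is due to Ermakov (2026), who does not assume concavity. He requires moments of diverging order for the local likelihood ratios and, if $d>1$, a bounded moment of order $m>d$ for the score. In dimension one, concavity reduces the problem to a Chernoff bound for the derivative of the log-likelihood. This reduction is classical; see for example Hayashi (2006) for location families.

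Our question is the following. *If the log-likelihood is concave, is a tail condition needed at all, and how wrong can the Gaussian rate be without one?* The answer depends on the dimension. Say that the mle has *efficiency at least $\rho$* at $\theta_0$ if, for every moderate sequence, (1.2) holds with the Gaussian rate $I$ and (1.3) holds with $\rho I$. For positive densities with concave log-likelihood and nonsingular information, we find the best $\rho$ that can be guaranteed.

| Assumption | $\rho=1$ for | Best $\rho$ in higher dimensions |
|---|---|---|
| Differentiability in quadratic mean at $\theta_0$ | $d=1$ | $4d/(d+1)^2$ |
| The same near $\theta_0$, with bounded information | $d\le3$ | $4(d-2)/(d-1)^2$ |
| In addition, a bounded $m$-th moment of the score, $m\ge2$ | $d\le m+1$ | $1-\big(1-\frac m{d-1}\big)^2$ |

Under the second assumption, the efficiency is also $1$ at almost every $\theta_0$, in every dimension.

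The loss comes from a single observation whose log-likelihood has a narrow ridge starting near $\theta_0$. Concavity forces a high ridge to be long in the radial direction, so it can be narrow in only $d-1$ directions. As a result, a ridge of height $u$ has probability at most about $e^{-\lambda u}$, where $\lambda\le 1$ depends on $d$ and on the smoothness of the family. The cheapest deviation takes a fraction $x$ from the ordinary observations and the rest from the ridge. Its relative cost is $\min_x\{x^2+2\lambda(1-x)\}=\lambda(2-\lambda)$.

We use several familiar ideas. The passage from pointwise to uniform approximation by convexity is as in Pollard (1991) and Arcones (2002). The expansion in Lemma 3.2 is Le Cam's. The chaining of roots of likelihood ratios follows Ibragimov and Has'minskii (1981). Exponential moments of the negative contrast are used in Golubev and Spokoiny (2009).

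Section 2 contains the results and examples, and Section 3 the proofs. The letter $C$ denotes constants that may change from line to line, and $I(E)$ is not used for indicators, which we write as $\mathbf 1_E$.

## 2 Moderate deviations for convex M-estimators and mle's

Write

$$\ell(x,v)=g(x,\theta_0+v)-g(x,\theta_0),\qquad \Gamma_h(x)=\max_{|v|\le h}\big(-\ell(x,v)\big).$$

Thus $\Gamma_h(x)$ is the most that one observation can gain by moving the parameter a distance $h$. Let $\chi(y)=\max(-1,\min(y,1))$.

**Theorem 2.1.** *Suppose that:*

*(i) There is $\phi:S\to\mathbb R^d$ with $E[\phi(X)]=0$ and finite nonsingular covariance $\Sigma$ such that, as $v\to0$,*
$$E\big[\min(1,|\ell(X,v)-v'\phi(X)|^2)\big]=o(|v|^2).$$

*(ii) There is a positive definite symmetric matrix $H$ such that $E[\chi(\ell(X,v))]=v'Hv/2+o(|v|^2)$.*

*Then (1.2) holds for every moderate sequence, with $I(t)=t'H\Sigma^{-1}Ht/2$. Suppose also that, for some $\lambda>0$:*

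*(iii) For each $0<\mu<\lambda$ there are positive $C,h_0,u_0$ such that $\Pr\{\Gamma_h(X)>u\}\le Ch^2e^{-\mu u}$ for $h\le h_0$ and $u\ge u_0$.*

*Then (1.3) holds for every moderate sequence, with $I$ replaced by*
$$I_\lambda(t)=\max_{0\le\mu\le\lambda}\big(\mu\,t'Ht-\mu^2\,t'\Sigma t/2\big).$$
*In particular, if $H=\beta\Sigma$ with $\beta\le\lambda$, then $T_n$ satisfies the LDP with rate $I$.*

A *concave family* is a family of positive probability densities $p_\theta=p(\cdot|\theta)$, $\theta\in\Theta$, with respect to a $\sigma$-finite measure $\nu$, such that $\log p(x|\theta)$ is concave in $\theta$. The observations have density $p_{\theta_0}$. The family is *differentiable in quadratic mean* (DQM) at $\theta$ if there is a score $\psi_\theta$ such that

$$\int\big(\sqrt{p_{\theta+v}}-\sqrt{p_\theta}-\tfrac12v'\psi_\theta\sqrt{p_\theta}\big)^2d\nu=o(|v|^2).$$

In that case $J(\theta)=E_\theta[\psi_\theta\psi_\theta']$. The family is *regular* on an open set if it is DQM at each point of the set and $J$ is nonsingular and locally bounded there.

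For $m\ge2$ we also use the condition

$$\int\big|p_\theta^{1/m}-p_{\vartheta}^{1/m}\big|^m d\nu\le C|\theta-\vartheta|^m\quad\text{for all }\theta,\vartheta\text{ near }\theta_0.\tag{L$_m$}$$

Regularity near $\theta_0$ implies (L$_2$), by the mean value inequality in $L^2(\nu)$. If $p$ is differentiable in $\theta$ and $E_\theta|\nabla\log p_\theta|^m$ is bounded near $\theta_0$, then (L$_m$) follows from Jensen's inequality.

**Theorem 2.2.** *Let a concave family be DQM at $\theta_0$, with $J(\theta_0)$ nonsingular.*

*(a) The mle has efficiency at least $4d/(d+1)^2$ at $\theta_0$.*

*(b) Suppose also that (L$_m$) holds for some $m\ge2$. If $d\le m+1$, the mle has efficiency $1$. If $d>m+1$, it has efficiency at least $1-(1-m/(d-1))^2$.*

Each of these constants is attained, in the strong sense that it gives the exact rate function.

**Theorem 2.3.** *Let $d\ge2$, let $\Theta$ be the closed unit ball and let $\theta_0=0$. In each case below there is a concave family, with strictly concave and twice continuously differentiable log-likelihood, that has the stated properties. For every moderate sequence with $a_n^2/\log n\to\infty$, its mle satisfies the LDP with rate $\rho\,t'J(0)t/2$.*

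*(a) The family is DQM at $0$, $J(0)$ is nonsingular, and $\rho=4d/(d+1)^2$.*

*(b) Given $m\ge2$ with $d>m+1$, the family is regular on the open unit ball, $J$ is continuous, $\sup_\theta E_\theta|\nabla\log p_\theta|^m<\infty$, and $\rho=1-(1-m/(d-1))^2$.*

Taking $m=2$ gives the statement in the title.

**Corollary 2.1.** *In a concave family that is regular near $\theta_0$, the mle has efficiency $1$ if $d\le3$. If $d\ge4$, it has efficiency at least $4(d-2)/(d-1)^2$, and this constant cannot be increased.*

For $d=4$ the constant is $8/9$. The next theorem shows that the points where a loss occurs are exceptional.

**Theorem 2.4.** *Let $d\ge1$, and let a concave family be regular on an open set $U\subset\Theta$. Then the mle has efficiency $1$ at Lebesgue-almost every $\theta_0\in U$. The exceptional set can be taken independent of the moderate sequence and of the choice of mle.*

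Since $h_n$ may tend to zero arbitrarily slowly, these results also determine the local exponent of Bahadur (1960).

**Corollary 2.2.** *Let $j$ be the smallest eigenvalue of $J(\theta_0)$. If the mle has efficiency $1$ at $\theta_0$, then*
$$\lim_{\varepsilon\to0}\ \limsup_{n\to\infty}\ (n\varepsilon^2)^{-1}\log\Pr\{|\hat\theta_n-\theta_0|\ge\varepsilon\}=-j/2,$$
*and the same holds with $\liminf$. In the families of Theorem 2.3, both limits equal $-\rho j/2$.*

**Example 2.1** (Location families). Let $p(x|\theta)=p(x-\theta)$, where $p$ is a positive log-concave density on $\mathbb R^d$ with $\int|\nabla p|^2/p<\infty$. This is the model of Example 2.2 in Arcones (2002). Since $\sqrt p\in W^{1,2}(\mathbb R^d)$, the family is DQM everywhere with constant information. The information is nonsingular because a density cannot be constant in a direction. Theorem 2.4 gives efficiency $1$ at some $\theta_0$, and translation gives it at every $\theta_0$, in every dimension.

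The score need not have any moment above the second. For instance, let $p\propto e^{-V}$ on the line, with $V$ even, convex and piecewise linear, of absolute slope $e^k/k^2$ where $k<V<k+1$, for all large $k$. The information is finite, while all higher moments of the score are infinite. Products of this density give examples in $\mathbb R^d$.

**Example 2.2** (Logistic regression). Let $X=(Z,Y)$ with $Y\in\{0,1\}$ and $\Pr\{Y=1|Z\}=(1+e^{-Z'\theta_0})^{-1}$. Assume only that $E[ZZ']$ is finite and nonsingular. The family is regular. We have $\Gamma_h\le h|Z|$ and $\Gamma_h\le-\log p(Y|Z,\theta_0)$. Hence, for $u\ge1$,
$$\Pr\{\Gamma_h>u\}\le2e^{-u}\Pr\{h|Z|>1\}\le2e^{-u}h^2E|Z|^2.$$
By Theorem 2.1 and Lemma 3.2 below, the efficiency is $1$ at every $\theta_0$, in every dimension.

**Example 2.3** (Least absolute deviations with random design). Let $Y=Z'\theta_0+U$, with $U$ independent of $Z$ and $\Sigma=E[ZZ']$ finite and nonsingular. Suppose that $F_U(0)=1/2$ and $f_0=F_U'(0)>0$, and take $g=|Y-Z'\theta|$.

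With $\phi=-Z\operatorname{sign}U$ we have $|\ell-v'\phi|\le2|Z'v|\mathbf 1_{\{|U|\le|Z'v|\}}$, which gives (i). Also, $E[|U-y|-|U|]=2\int_0^y(F_U-\frac12)$ is $f_0y^2+o(y^2)$ at zero and is bounded by $Cy^2$. Together with $|\ell|\le|Z'v|$, this gives (ii) with $H=2f_0\Sigma$. Finally, $\Gamma_h\le\min(|U|,h|Z|)$.

So if $\limsup_{u\to\infty}u^{-1}\log\Pr\{|U|>u\}\le-2f_0$, then $T_n$ satisfies the LDP with rate $2f_0^2\,t'\Sigma t$ for every moderate sequence. This covers every symmetric log-concave error law.

## 3 Proofs

Except in the proof of Theorem 2.4, we take $\theta_0=0$. Let $D=\{\pm\sqrt d\,e_i:1\le i\le d\}$, where $e_1,\dots,e_d$ is the standard basis. The convex hull of $D$ contains the unit ball. Put $\Lambda_r(x)=\max_{\zeta\in D}\ell(x,r\zeta)$. Convexity gives $\ell(x,v)\ge-\ell(x,-v)$, and therefore

$$|\ell(x,v)|\le\Lambda_r(x)\qquad(|v|\le r).\tag{3.1}$$

Fix a moderate sequence and $M\ge1$. Write $h=h_n$, so that $a_n^2=nh^2$, and set $q(t)=t'Ht/2$. Define

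$$B_n=\{\Lambda_{2Mh}>1\}\cup\{h|\phi|>1\},\qquad G_n(t)=a_n^{-2}\sum_{i=1}^n\ell(X_i,ht),$$

$$G_n^\circ(t)=a_n^{-2}\sum_{i:X_i\notin B_n}\ell(X_i,ht),\qquad \xi_n=a_n^{-2}\sum_{i:X_i\notin B_n}h\phi(X_i).$$

**Lemma 3.1.** *Assume (i) and (ii) of Theorem 2.1, and let $\tau>0$.*

*(a) $\Pr\{X\in B_n\}=o(h^2)$, and for each $v\in\mathbb R^d$,*
$$E\exp(hv'\phi\mathbf 1_{B_n^c})=1+h^2v'\Sigma v/2+o(h^2).$$

*(b) The events $\Omega_n(\tau)=\{\sup_{|t|\le M}|G_n^\circ(t)-t'\xi_n-q(t)|\le\tau\}$ satisfy $a_n^{-2}\log\Pr(\Omega_n(\tau)^c)\to-\infty$.*

*(c) For each $\xi\in\mathbb R^d$,*
$$\liminf_{n\to\infty} a_n^{-2}\log\Pr\Big\{\sup_{|t|\le M}|G_n(t)-t'\xi-q(t)|\le\tau\Big\}\ge-\xi'\Sigma^{-1}\xi/2.$$

*These statements remain true if $X_1$ is omitted from the sums.*

PROOF. Since $\phi$ is square integrable, $\Pr\{h|\phi|>1\}=o(h^2)$. In the same way, (i) gives $\Pr\{|\ell(X,v)|>1\}=o(|v|^2)$. Hence $\Pr\{X\in B_n\}=o(h^2)$. By the Cauchy–Schwarz inequality,
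$$E[h\phi\mathbf 1_{B_n^c}]=-E[h\phi\mathbf 1_{B_n}]=o(h^2).$$
The variable $hv'\phi\mathbf 1_{B_n^c}$ is bounded by $|v|$, and its second moment is $h^2v'\Sigma v+o(h^2)$. Its third absolute moment is at most $|v|^3h^2E[|\phi|^2\min(1,h|\phi|)]=o(h^2)$. This proves (a).

For fixed $|t|<2M$, let $Y=(\ell(X,ht)-ht'\phi(X))\mathbf 1_{B_n^c}$. By (3.1), $|Y|\le1+2M$. So (i) gives $E[Y^2]=o(h^2)$. By (ii) and the preceding estimates, $E[Y]=h^2q(t)+o(h^2)$. Hence $E[e^{\beta Y}]=1+\beta h^2q(t)+o(h^2)$ for every real $\beta$. For all $\beta,\tau'>0$, Chernoff's inequality now gives
$$\Pr\{|G_n^\circ(t)-t'\xi_n-q(t)|>\tau'\}\le2\exp\big(-a_n^2(\beta\tau'+o(1))\big).$$

There are a finite subset of $\{|t|<2M\}$ and a number $\tau'>0$ with the following property: a convex function on $\{|t|<2M\}$ that is within $\tau'$ of $q$ on this subset is within $\tau$ of $q$ on $\{|t|\le M\}$. Otherwise some sequence of convex functions would converge to $q$ on a dense set but not uniformly on $\{|t|\le M\}$, contrary to Theorem 10.8 of Rockafellar (1970). Applying this to $G_n^\circ(t)-t'\xi_n$ and letting $\beta\to\infty$ proves (b).

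The event that no $X_i$ lies in $B_n$ has probability $e^{-o(a_n^2)}$, and on it $G_n=G_n^\circ$. By (a), conditionally on this event,
$$a_n^{-2}\log E[\exp(a_n^2v'\xi_n)]\to v'\Sigma v/2.$$
The Gärtner–Ellis theorem (Dembo and Zeitouni, 1998, Theorem 2.3.6) then bounds the conditional probability of $|\xi_n-\xi|<\tau/(2M)$ from below by $\exp(-a_n^2(\xi'\Sigma^{-1}\xi/2+o(1)))$. Removing the event $\Omega_n(\tau/2)^c$ gives (c). The same computations apply to $n-1$ observations. □

**Proof of Theorem 2.1.** For the lower bound, fix $t_0$ and $0<\delta<1$. Apply Lemma 3.1(c) with $\xi=-Ht_0$, $M=|t_0|+1$ and $2\tau<\min_{|v|=\delta}q(v)$. We have $t'\xi+q(t)=q(t-t_0)-q(t_0)$. So on the event in (c), $G_n>G_n(t_0)$ on the sphere $|t-t_0|=\delta$. By convexity the minimum is attained and $|T_n-t_0|<\delta$. This gives (1.2).

For the upper bound, let $A$ be closed, let $R>0$ and put $M=R+1$. Define
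$$\mathcal T_n=\{t:\ |t|\le M,\ G_n(t)\le G_n(\alpha t)\text{ for all }0\le\alpha\le1\}.$$
If the minimum in (1.1) is attained, $\mathcal T_n$ contains all points of the segment $[0,T_n]$ of norm at most $M$. If it is not attained, a minimizer of $G_n$ over $\{|t|\le R\}$ has norm $R$ and belongs to $\mathcal T_n$. In either case, $T_n\in A$ implies that $\mathcal T_n$ meets the compact set
$$\mathcal K=(A\cap\{|t|\le R\})\cup\{|t|=R\}.$$

Let $\Delta_n=a_n^{-2}\sum_{i:X_i\in B_n}\Gamma_{Mh}(X_i)$. The function $F_n=G_n-G_n^\circ$ is convex and vanishes at $0$. So for $|t|\le M$ and $0<\varepsilon<1$,
$$F_n(t)-F_n((1-\varepsilon)t)\ge\varepsilon F_n(t)\ge-\varepsilon\Delta_n.$$
Fix $t_0\in\mathcal K$. Suppose that $\Omega_n(\varepsilon^2)$ occurs and that some $t\in\mathcal T_n$ has $|t-t_0|\le\varepsilon$. Then
$$0\ge G_n(t)-G_n((1-\varepsilon)t)\ge\varepsilon\,t'\xi_n+\varepsilon(1-\varepsilon/2)\,t'Ht-2\varepsilon^2-\varepsilon\Delta_n.$$
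Since $t$ lies in the convex hull of $t_0+\varepsilon D$, it follows that

$$\max_{v\in t_0+\varepsilon D}(\Delta_n-v'\xi_n)\ge t_0'Ht_0-C\varepsilon.\tag{3.2}$$

Take $0<\mu<\mu'<\lambda$. By (iii) and Lemma 3.1(a), for each large $L$,
$$E[e^{\mu\Gamma_{Mh}}\mathbf 1_{B_n}]\le e^{\mu L}o(h^2)+Ch^2e^{-(\mu'-\mu)L},$$
with $C$ independent of $L$. The left side is therefore $o(h^2)$. Consequently,
$$E\exp\big(\mu a_n^2(\Delta_n-v'\xi_n)\big)=\Big(E[e^{-\mu hv'\phi\mathbf 1_{B_n^c}}]+E[(e^{\mu\Gamma_{Mh}}-1)\mathbf 1_{B_n}]\Big)^n=e^{a_n^2(\mu^2v'\Sigma v/2+o(1))}.$$
So the event (3.2) has probability at most
$$\exp\big(-a_n^2(\mu\,t_0'Ht_0-\mu^2t_0'\Sigma t_0/2-C\varepsilon+o(1))\big).$$

For each $t_0$, choose $\mu$ and $\varepsilon$ so that this exponent is as close to $I_\lambda(t_0)$ as desired. Cover $\mathcal K$ by finitely many of the corresponding balls and use Lemma 3.1(b). This gives
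$$\limsup_{n\to\infty} a_n^{-2}\log\Pr\{T_n\in A\}\le-\inf_{\mathcal K}I_\lambda.$$
Since $I_\lambda(t)\ge c|t|^2$ for some $c>0$, we obtain (1.3) by letting $R\to\infty$. For the last assertion, the maximum defining $I_\lambda$ is attained at $\mu=\beta$ and equals $I$. □

The next lemma places mle's in this framework.

**Lemma 3.2.** *If a concave family is DQM at $0$ with $J=J(0)$ nonsingular, then (i) and (ii) hold with $\phi=-\psi_0$ and $H=\Sigma=J$. Hence, if (iii) holds with $\lambda\le1$, the mle has efficiency at least $\lambda(2-\lambda)$.*

PROOF. Let $Y=2(\sqrt{p_v/p_0}-1)$, so that $\ell=-2\log(1+Y/2)$ and $E[Y]=-E[Y^2]/4$. DQM says that $E[(Y-v'\psi_0)^2]=o(|v|^2)$. It follows that $E[\psi_0]=0$ and that $Y^2/|v|^2$ is uniformly integrable along any sequence $v\to0$. Hence $E[\min(|Y|^3,Y^2)]=o(|v|^2)$.

Both $\min(1,|\ell+Y|^2)$ and $|\chi(\ell)+Y-Y^2/4|$ are at most $C\min(|Y|^3,Y^2)$. The first bound gives (i). The second gives $E[\chi(\ell)]=E[Y^2]/2+o(|v|^2)$, which is (ii). Finally, $I_\lambda(t)=(\lambda-\lambda^2/2)\,t'Jt$ for $\lambda\le1$. □

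It remains to bound the height of a ridge.

**Lemma 3.3.** *In part (a) of Theorem 2.2, put $m=2$ and $\kappa=1/(d+1)$. In part (b), put $\kappa=1/\max(m,d-1)$. Then, for all small $h$ and all $u\ge6$,*
$$\Pr\{\Gamma_h(X)>u\}\le Cu^{C}h^2e^{-m\kappa u}.$$

PROOF. Let $L(y)=e^{-\ell(X,y)/m}$, so that $L(0)=1$. We have

$$E|L(y)-L(z)|^m\le C|y-z|^m.\tag{3.3}$$

In part (b) this holds for all small $y$ and $z$. In part (a) it holds for small $y$ and $z=0$. In both cases, Markov's inequality gives $\Pr\{\Lambda_r>1\}\le Cr^m$.

Put $\eta=e^{-\kappa u}$ and $r_j=h(1-1/u)^j$. Let $k$ be the least integer with $2^{-k}\le\eta/u$. Then $2^k\le2u/\eta$ and $k\le Cu$. For $r>0$ and $1\le i\le k$, choose a $2^{-i}r$-net $\mathcal N_i(r)$ of the sphere of radius $r$, with at most $C2^{i(d-1)}$ points. Let $\mathcal N_0(r)=\{0\}$. Define
$$\mathcal E(r)=\Big\{\min_{y\in\mathcal N_k(r)}\ell(X,y)\le3-u\Big\}.$$
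We claim that

$$\{\Gamma_h>u\}\subset\bigcup_{j\ge2}\big(\{\Lambda_{\eta r_j}>1\}\cup\mathcal E(r_j)\big).\tag{3.4}$$

Indeed, suppose that $\ell(X,v)<-u$ with $r_{j-1}<|v|\le r_{j-2}$, and that $\Lambda_{\eta r_j}\le1$. Define $\varepsilon$ by $(1-\varepsilon)|v|=r_j$, so that $1/u<\varepsilon\le2/u$. Some $y\in\mathcal N_k(r_j)$ lies within $\eta r_j/u$ of $(1-\varepsilon)v$. Thus $y=(1-\varepsilon)v+\varepsilon z$ with $|z|\le\eta r_j$. By convexity and (3.1),
$$\ell(X,y)\le-(1-\varepsilon)u+\varepsilon\le3-u.$$
This proves (3.4).

In part (a), (3.3) gives $\Pr\{\ell(X,y)\le3-u\}\le Cr^2e^{-u}$ for $|y|=r$. Hence
$$\Pr(\mathcal E(r))\le Cr^2(u/\eta)^{d-1}e^{-u}=Cu^{d-1}r^2e^{-2\kappa u}.$$

In part (b), link each point of $\mathcal N_i(r)$ to a point of $\mathcal N_{i-1}(r)$ at distance at most $2^{1-i}r$. On $\mathcal E(r)$, the process $L$ increases from $1$ to at least $e^{(u-3)/m}$ along a chain of $k$ links. So it changes by at least $(e^{(u-3)/m}-1)/k$ along one link. By (3.3),
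$$\Pr(\mathcal E(r))\le Ck^me^{-u}r^m\sum_{i=1}^k2^{i(d-1-m)}\le Cu^Cr^me^{-u}\eta^{-(d-1-m)_+}=Cu^Cr^me^{-m\kappa u}.$$
The last equality holds because $(d-1-m)_+=1/\kappa-m$.

In both cases $\Pr\{\Lambda_{\eta r}>1\}\le Cr^me^{-m\kappa u}$. Since $\sum_jr_j^m\le uh^2$ for $h\le1$, the lemma follows from (3.4). □

**Proof of Theorem 2.2.** Lemma 3.3 gives (iii) with $\lambda=2/(d+1)$ in part (a), and with $\lambda=m/\max(m,d-1)$ in part (b). Apply Lemma 3.2. □

**Proof of Theorem 2.3.** In case (a), take $m=2$ and $\kappa=1/(d+1)$. In case (b), take $\kappa=1/(d-1)$. In both cases put $\lambda=m\kappa<1$, so that $\rho=\lambda(2-\lambda)$. Set $\gamma=1-(d-1)\kappa$. Then $\gamma=\lambda$ in case (a), and $\gamma=0$ in case (b).

*Step 1: the ridges.* Let $w=(\omega,s,k)$, where $\omega$ is a unit vector in $\mathbb R^d$ and $s,k$ are positive integers. Put $K=se^{\kappa k}$ and $\theta_\perp=\theta-(\omega'\theta)\omega$. Define
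$$b(w,\theta)=\tfrac12K^2|\theta_\perp|^2+\log\frac{1+e^{k-s\omega'\theta}}{1+e^k},\qquad f=e^{-b}.$$
The function $b$ is smooth and convex in $\theta$, and $b(w,0)=0$. Moreover,
$$|\nabla b|\le K(1+K|\theta_\perp|),\qquad\|\nabla^2b\|\le K^2,\qquad f\le2e^{\min(k,s|\theta|)}e^{-K^2|\theta_\perp|^2/2}.$$

Let $\sigma$ be the uniform law of $\omega$, and write $r=|\theta|$. Since $\sigma\{|\theta_\perp|\le\varepsilon r\}\le C\varepsilon^{d-1}$, we have $\int e^{-K^2|\theta_\perp|^2/4}d\sigma\le C\min(1,(Kr)^{1-d})$. If $sr>1$, then $Kr>e^{\kappa k}$. Therefore, for each $a\ge0$,

$$\int(1+K|\theta_\perp|)^af\,d\sigma\le\begin{cases}C_a,&sr\le1,\\ C_ae^{\gamma k},&sr>1.\end{cases}\tag{3.5}$$

Let $\pi$ be the finite measure under which $\omega$ has law $\sigma$ and $(s,k)$ has mass
$$\pi_{s,k}=s^{-m-2}k^{-2}e^{-\lambda k}.$$
Put $N(\theta)=\int f\,d\pi$.

*Step 2: $N$ is twice continuously differentiable.* For fixed $(s,k)$, the function $\int f\,d\sigma$ is smooth and radial. Write it as $F(r)$, so that $F(0)=1$ and $F'(0)=0$.

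If $sr\le1$, the derivative bounds and (3.5) give $|F''(r)|\le CK^2\le Cs^2e^{\lambda k}$. If $sr>1$, differentiation along a ray gives
$$|\partial_rb|\le K^2|\theta_\perp|^2/r+s\le s(1+K^2|\theta_\perp|^2),\qquad0\le\partial_r^2b\le s^2(1+K^2|\theta_\perp|^2).$$
So (3.5) gives $|F''(r)|\le Cs^2e^{\gamma k}\le Cs^2e^{\lambda k}$.

The Hessian of $F(|\theta|)$ has eigenvalues $F''(r)$ and $F'(r)/r$, so its norm is at most $Cs^2e^{\lambda k}$. Since $\sum\pi_{s,k}s^2e^{\lambda k}<\infty$, the series defining $N$ converges in $C^2$ on bounded sets. Also $N>0$ and $\nabla N(0)=0$.

Choose $c>\max_{|\theta|\le1}\|\nabla^2\log N(\theta)\|$. Let $X=(Y,W)$, where $Y$ is normal with mean $\theta$ and covariance $c^{-1}$ times the identity, and $W$ is independent of $Y$ with density $f(w,\theta)/N(\theta)$ with respect to $\pi$. Up to a constant, the negative log-likelihood is
$$c|y-\theta|^2/2+b(w,\theta)+\log N(\theta).$$
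It is $C^2$ and strictly convex on $\Theta$.

*Step 3: regularity.* For fixed $(s,k)$, smoothness gives
$$r^{-2}\int\big(\sqrt f-1+\tfrac12\theta'\nabla b(w,0)\big)^2d\sigma\to0\qquad(r\to0).$$
This expression is bounded by $Cs^2e^{\lambda k}$ for all $r$. To see this, note that $|\nabla b(w,0)|\le s$. If $sr\le1$, then $|\nabla\sqrt f|\le CK$ on the segment $[0,\theta]$. If $sr>1$, then $\int(\sqrt f-1)^2d\sigma\le1+F(r)\le Cs^2r^2e^{\lambda k}$.

By dominated convergence in $(s,k)$, the map $\theta\mapsto\sqrt f$ is differentiable at $0$ in $L^2(\pi)$. Since $N$ is smooth enough and the normal family is DQM, our family is DQM at $0$. By rotation invariance, $J(0)$ is $\beta$ times the identity for some $\beta\ge c$.

In case (b) we have $\gamma=0$, so (3.5) gives, for all $\theta$,
$$\int|\nabla b|^mf\,d\sigma\le CK^m=Cs^me^{\lambda k}.$$
These bounds are summable against $\pi_{s,k}$. Hence the score has bounded $m$-th moment. The same bounds show that the series defining its covariance converges uniformly, so this covariance is continuous. It is at least $c$ times the identity. A family with continuously differentiable root density and continuous information is DQM (van der Vaart, 1998, Lemma 7.6). So the family is regular and satisfies (L$_m$).

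Theorem 2.2 now gives (1.3) with rate $\rho\beta|t|^2/2$ in both cases.

*Step 4: the matching lower bound.* At $t_0=0$ the required local bound follows from Theorem 2.1. So let $t_0=R\omega_0$ with $R>0$ and $|\omega_0|=1$. Put $M=R+1$ and
$$\alpha=(1-\lambda)\beta R,\qquad s_n=\lceil\alpha a_n^2/h\rceil,\qquad k_n=\lceil\alpha Ra_n^2\rceil.$$
Fix $0<\delta<1$, then $0<\tau<\beta\delta^2/8$, and then $\eta>0$ with $R\eta\le\delta$ and $\lambda\beta RM\eta\le\tau/2$.

Let $\mathcal A_n$ be the event that $|Y_1|\le1$ and $W_1=(\omega,s_n,k_n)$ for some $\omega$ with $|\omega-\omega_0|\le\eta$. Its probability is a positive constant times $\pi_{s_n,k_n}$. Since $a_n^2/\log n\to\infty$,
$$\log\Pr(\mathcal A_n)=-\lambda\alpha Ra_n^2+O(\log n)=-a_n^2\big(\lambda(1-\lambda)\beta R^2+o(1)\big).$$
The logarithm of $(1+e^{k-y})/(1+e^k)$ differs from $-\min(y,k)$ by at most $\log2$. Hence, on $\mathcal A_n$ and uniformly in $|t|\le M$,
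$$a_n^{-2}\ell(X_1,ht)=\frac{K^2}{2n}|t_\perp|^2-\alpha\min(\omega't,R)+o(1).$$

Let $\mathcal B_n$ be the event in Lemma 3.1(c) for $X_2,\dots,X_n$, with $\xi=-\lambda\beta t_0$. It is independent of $\mathcal A_n$, and
$$\log\Pr(\mathcal B_n)\ge-a_n^2\big(\lambda^2\beta R^2/2+o(1)\big).$$
On $\mathcal A_n\cap\mathcal B_n$, for large $n$ and $|t|\le M$, the value $G_n(t)$ is within $2\tau$ of
$$\Psi(t)=\frac{K^2}{2n}|t_\perp|^2+\frac\beta2|t|^2-\lambda\beta R\,\omega't-\alpha\min(\omega't,R).$$
Now $\Psi(R\omega)=-\beta R^2/2$, and
$$\Psi(t)\ge\frac\beta2|t|^2-\beta R\,\omega't=\Psi(R\omega)+\frac\beta2|t-R\omega|^2.$$
So $G_n>G_n(R\omega)$ on the sphere $|t-R\omega|=\delta$. By convexity, $|T_n-t_0|<2\delta$. Therefore
$$\liminf_{n\to\infty} a_n^{-2}\log\Pr\{|T_n-t_0|<2\delta\}\ge-\beta R^2\big(\lambda(1-\lambda)+\lambda^2/2\big)=-\rho\beta|t_0|^2/2.$$
This completes the LDP. □

Theorem 2.4 rests on a Hardy-type inequality for log-concave functions. Let $Q\subset Q'$ be concentric closed balls whose radii differ by $(1+\sqrt d)h_0$, and let $\mathcal H=\{2^{-i}h_0:i\ge0\}$.

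**Lemma 3.4.** *Let $V$ be finite and convex on a neighborhood of $Q'$. Put $f=e^{-V}$ and $\gamma_h(\theta)=\max_{|v|\le h}(V(\theta)-V(\theta+v))$. Then, for $u\ge3$,*
$$\sum_{h\in\mathcal H}h^{-2}\int_Qf\,\mathbf 1_{\{\gamma_h>u\}}\,d\theta\le Cu^de^{-u}\int_{Q'}|\nabla\sqrt f|^2\,d\theta,$$
*where $C$ depends only on $d$.*

PROOF. Fix $h\in\mathcal H$. For each integer $j$, define
$$E_j=\{\theta\in Q:\ j<V(\theta)\le j+1,\ \gamma_h(\theta)>u\},\qquad \mathcal C_j=\{y\in Q':V(y)\le j+1-u\}.$$
Suppose that $E_j$ is nonempty. Then $\mathcal C_j$ is nonempty, compact and convex, and each $\theta\in E_j$ satisfies $0<\operatorname{dist}(\theta,\mathcal C_j)\le h$. Let $\Pi_j$ be the nearest point projection onto $\mathcal C_j$, and put
$$\Phi_j(\theta)=u^{-1}\theta+(1-u^{-1})\Pi_j(\theta).$$
The projection is monotone and $1$-Lipschitz. So $\Phi_j$ is Lipschitz and $|\Phi_j(\theta)-\Phi_j(\vartheta)|\ge|\theta-\vartheta|/u$. It follows that
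$$\operatorname{vol}(E_j)\le u^d\operatorname{vol}(\Phi_j(E_j)).$$

For $\theta\in E_j$, the point $y=\Phi_j(\theta)$ lies in $Q'\setminus\mathcal C_j$. Combining this with convexity gives
$$j+1-u<V(y)\le j+2-u.$$
In particular, the sets $\Phi_j(E_j)$ are disjoint. Also $|\theta-y|\le h$ and $V(\theta)-V(y)>u-2\ge1$. By convexity again, $y$ belongs to
$$A_h=\Big\{y:\ \operatorname{dist}(y,Q)\le h_0,\ \max_{\zeta\in D}V(y+h\zeta)>V(y)+1\Big\}.$$
Consequently,

$$\int_Qf\,\mathbf 1_{\{\gamma_h>u\}}\le\sum_je^{-j}\operatorname{vol}(E_j)\le u^de^{2-u}\sum_j\int_{\Phi_j(E_j)}f\le u^de^{2-u}\int_{A_h}f.\tag{3.6}$$

Let $\mathcal M_i$ be the one-dimensional Hardy–Littlewood maximal function of $|\partial_i\sqrt f|\mathbf 1_{Q'}$, taken in the $i$-th coordinate. The function $\sqrt f$ is Lipschitz on $Q'$. If $y\in A_h$, then for some $\zeta=\pm\sqrt d\,e_i$,
$$(1-e^{-1/2})\sqrt{f(y)}\le\sqrt{f(y)}-\sqrt{f(y+h\zeta)}\le2\sqrt d\,h\,\mathcal M_i(y).$$
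Apply this with the smallest $h\in\mathcal H$ such that $y\in A_h$, which exists because $V$ is continuous. Summing a geometric series, we obtain
$$f(y)\sum_{h\in\mathcal H}h^{-2}\mathbf 1_{A_h}(y)\le C\sum_{i=1}^d\mathcal M_i(y)^2.$$
The maximal operator is bounded on $L^2(\mathbb R)$. Integrating in $y$ and using (3.6) proves the lemma. □

**Proof of Theorem 2.4.** Countably many balls $Q$ with $Q'\subset U$ cover $U$, so it suffices to treat one of them. Write $\Gamma_{h,\theta}$ for $\Gamma_h$ when the true parameter is $\theta$.

The one-sided partial derivatives $\partial_i^+\sqrt{p(x|\theta)}$ exist by concavity. By Fatou's lemma and DQM,
$$\int(\partial_i^+\sqrt{p_\theta})^2d\nu\le J_{ii}(\theta)/4,$$
which is bounded on $Q'$. Apply Lemma 3.4 to $V=-\log p(x|\cdot)$ and integrate in $x$. This gives
$$\int_Q\sum_{h\in\mathcal H}h^{-2}\Pr\nolimits_\theta\{\Gamma_{h,\theta}>u\}\,d\theta\le Cu^de^{-u}\qquad(u\ge3).$$

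Multiply by $u^{-d-2}e^u$ and sum over the integers $u\ge3$. The sum is finite. So for almost every $\theta\in Q$ there is $C(\theta)<\infty$ such that
$$\Pr\nolimits_\theta\{\Gamma_{h,\theta}>u\}\le C(\theta)h^2u^{d+2}e^{-u}$$
for all $h\in\mathcal H$ and all integers $u\ge3$. By monotonicity the bound extends, with a larger constant, to all $h\le h_0$ and all real $u\ge3$.

At such a $\theta$, condition (iii) holds with $\lambda=1$. This condition involves neither the sequence nor the estimator. Lemma 3.2 finishes the proof. □

**Proof of Corollary 2.2.** Put $\rho=1$ in the first case. Suppose that one of the asserted limits fails. Then there are $\delta>0$ and $\varepsilon_i\to0$ such that, for each $i$, infinitely many $n$ satisfy
$$\big|(n\varepsilon_i^2)^{-1}\log\Pr\{|\hat\theta_n-\theta_0|\ge\varepsilon_i\}+\rho j/2\big|>\delta.$$
Choose such values $3\le n_1<n_2<\cdots$ with $n_i\varepsilon_i^2\ge i\log n_i$. Set $a_n=\varepsilon_in^{1/2}$ for $n_i\le n<n_{i+1}$. This sequence is moderate and $a_n^2/\log n\to\infty$. The LDP, applied to $\{|t|\ge1\}$ and its interior, gives $a_n^{-2}\log\Pr\{|T_n|\ge1\}\to-\rho j/2$. Along $\{n_i\}$ this is a contradiction. □
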